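\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{False positives of sign-constrained least squares:\\ sharp bounds for arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\nor}{\mathrm{nor}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Non-negative least squares gives sparse solutions without a tuning parameter, and on suitable designs it predicts about as well as the Lasso. We ask how well it can select variables when the design is as favourable as possible. For Gaussian noise and a strong signal on a uniformly random set of $s$ out of $p$ variables, we find the exact optimal distribution of the number of false positives over all designs. Its mean exceeds $s(p-s)/(p+s)$ by between $0$ and $1/2$. The marginal false discovery rate is therefore at least $(1-s/p)/2$ on every design. For $p/s\to\infty$, the barrier of one half holds at every signal strength, as soon as a fixed fraction of the true variables is found. It also holds under any $\ell_1$-constraint that the true coefficients satisfy. Finally, designs with few false positives must be ill-conditioned. With a fixed positive eigenvalue and a small compatibility constant $\phi$, at least about $4s\log(p/s)/\log(1/\phi)$ variables are selected for strong signals, and the constant 4 is optimal.
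\end{abstract}

\section{Introduction}

A sparse regression estimator is often read as a list of relevant variables. For the Lasso, this reading is justified under known conditions on the design and the penalty \citep{zhao,wainwright}. We study the same question for an estimator whose sparsity comes from sign constraints alone.

Given a response $\Y\in\R^n$ and an $n\times p$ matrix $\X$, the non-negative least squares (NNLS) estimator is
\begin{equation}\label{eq:nnls}
\hat\beta\in\mbox{argmin}_{\beta\ge0}\;\|\Y-\X\beta\|_2^2 .
\end{equation}
Other fixed sign patterns reduce to this one by changing the signs of columns. \citet{meinshausen} and \citet{slawski} showed that NNLS has error bounds like those of the Lasso if the design satisfies a \emph{Positive Eigenvalue Condition} together with a compatibility or restricted eigenvalue condition. For strong signals, the largest estimated coefficients then belong to the true variables. Meinshausen notes in passing that the set of non-zero coefficients will in general not be the true one. This leaves open whether some stronger condition on the design would make it correct, or nearly correct.

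We show that there is no such condition, and determine what the best design achieves. In a sparse problem, NNLS selects at least about one false variable for each true one, however small the positive noise level is. The same is true for the constrained Lasso whenever the constraint contains the true coefficient vector. If Meinshausen's conditions hold with fixed constants, the number of false variables per true one is at least of order $\log(p/s)$. We also quantify the transition between these two regimes.

The closest statistical results concern particular designs. \citet[Proposition 2]{slawski} derive the distribution of the size of the NNLS active set for equi-correlated variables. \citet{su} find a trade-off between true and false positives of the Lasso for independent Gaussian variables and linear sparsity. \citet{duval} show that the Lasso typically doubles the number of spikes in deconvolution on a fine grid. Our results say that for NNLS such doubling is the best possible behaviour, among all designs. Noise is essential here: without it, $2s+1$ well-chosen observations determine every non-negative $s$-sparse vector \citep{donoho}.

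The proofs use classical convex geometry. The idea of bounding angle sums of a polytope by counting the faces of its random projections is due to \citet{perles} and \citet{grunbaum}; see \citet{godland} for a recent account. We apply it to cones, together with the upper bound theorem of \citet{mcmullen}. The contribution lies in the resulting laws for variable selection, their extension to weak signals and misspecified constraints, and the dependence on the compatibility constant.

Section~\ref{sec:notation} describes the model. The results are stated in Section~\ref{sec:main} and evaluated for one problem size in Section~\ref{sec:num}. All proofs are in the appendix.

\section{Notation and Assumptions}\label{sec:notation}

Let $\Y=\X\beta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma>0$. The design is fixed and has non-zero columns $\X_1,\ldots,\X_p$. Let $S$ be the support of $\beta^*$ and $N=S^c$. Unless stated otherwise, $\beta^*\ge0$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_Q$ for the projection onto a closed convex set $Q$.

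\subsection{Random support}

A design can be tailored to one particular support, so we average over supports.

\begin{assumption}[Random Support]\label{ass:support}
The vector $\beta^*$ is independent of $\varepsilon$, and $S$ is uniformly distributed on the subsets of $\{1,\ldots,p\}$ of size $s$, where $1\le s<p$.
\end{assumption}

This is assumed throughout. The non-zero coefficients may depend on $S$, $\X$ and $\sigma$ in any way. For a random design with exchangeable columns, independent of the noise, a random permutation of the variables shows that Theorems~\ref{th:exact}(a) and~\ref{th:all} also hold for each fixed $\beta^*$.

The selected set $\hat S$ consists of the variables that are non-zero in some solution of the least squares problem. The numbers of true and false positives are
\[ \TP=|\hat S\cap S|,\qquad \FP=|\hat S\setminus S| . \]

\begin{remark}
The false positives are not an artefact of this convention. Suppose that $n>2s$ and that any $\min(n,p)$ columns are linearly independent. Then either the solution of (\ref{eq:nnls}) is unique, or the residual is zero. In the second case every solution almost surely has at least $n$ non-zero entries, and hence more than $s$ false positives.
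\end{remark}

By the \emph{strong-signal limit} we mean $\min_{j\in S}\beta_j^*/\sigma\to\infty$ for fixed $\X$. It is governed by the cone $T_S$ and its statistical dimension $\delta_S$,
\[ T_S=\{\X b:\ b_N\ge0\},\qquad \delta_S=\E\|\Pi_{T_S}g\|^2,\qquad g\sim\mathcal N(0,I_n), \]
where the expectation is over $g$ only. By Lemma~\ref{lem:relax}, in this limit all true variables are selected and, given $S$, the risk $\E\|\X\hat\beta-\X\beta^*\|^2/\sigma^2$ tends to $\delta_S$. The limit of $\E(|\hat S|\mid S)$ is at least $\delta_S$, with equality if $\X$ has full column rank.

\subsection{Positive eigenvalue and compatibility conditions}

The two conditions of \citet{meinshausen} are assumed only in Theorem~\ref{th:cond}. Positive rescaling of the columns changes neither $T_S$ nor the set selected by NNLS, and we state the conditions for columns of unit length. The \emph{Positive Eigenvalue Condition} holds with $\nu\in(0,1]$ if
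\[ \|\X b\|^2\ge\nu\|b\|_1^2\qquad\mbox{for all } b\ge0 . \]
The \emph{Compatibility Condition} holds at $S$ with $\phi>0$ if
\[ \|\X b\|^2\ge\frac{\phi}{s}\|b\|_1^2\qquad\mbox{whenever }\ \|b_N\|_1\le\frac4\nu\|b_S\|_1 . \]

\paragraph{Example I: orthonormal design.}
Here $\nu=1/p$, and $\FP$ is binomial with parameters $p-s$ and $1/2$.

\paragraph{Example II: moment design.}
For $h>0$, let
\begin{equation}\label{eq:moment}
\X_j=\big(1,\,hj,\,(hj)^2,\ldots,(hj)^{n-1}\big)^T,\qquad j=1,\ldots,p .
\end{equation}
As $h\to0$, all correlations tend to one. The Positive Eigenvalue Condition thus holds with $\nu\to1$, while the compatibility constant tends to zero.

\section{Main Results}\label{sec:main}

A \emph{run} of $S$ is a maximal set of consecutive integers in $S$. It is \emph{inner} if it contains neither $1$ nor $p$. Let $V=V(S)$ be the number of inner runs of odd length, and put
\[ W=V+\xi , \]
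where $\xi$ is independent of $S$ and uniform on $\{0,1\}$. In a sparse random set most elements are isolated, so $W$ is close to $s$.

\begin{theorem}\label{th:exact}
(a) For every design, all sizes of the non-zero coefficients and every integer $m\ge0$, NNLS satisfies
\[ P(S\subseteq\hat S\ \mbox{and}\ \FP\le m)\;\le\;P(W\le m) . \]
(b) Let $n\ge2s+2$. For the moment design (\ref{eq:moment}), equality holds for all $m$ in the strong-signal limit followed by $h\to0$.
\end{theorem}

The optimum does not improve with the sample size once $n\ge2s+2$. It has the following simple consequences.

\begin{corollary}\label{cor:mean}
For every design and all sizes of the coefficients,
\[ P(\hat S=S)\;\le\;\binom{p}{\lfloor s/2\rfloor}\Big/\binom ps . \]
In the strong-signal limit,
\[ \E\,\FP\;\ge\;\E W\;\ge\;s\,\frac{p-s}{p+s}\qquad\mbox{and}\qquad \frac{\E\,\FP}{\E|\hat S|}\;\ge\;\frac12\Big(1-\frac sp\Big). \]
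Moreover, $\E W\le s(p-s)/(p+s)+1/2$.
\end{corollary}

For $s=1$, the probability of selecting exactly the right model is at most $1/p$, the same as for a random guess. The corollary also has a meaning for prediction. For designs of full column rank, the strong-signal risk of NNLS, in units of $\sigma^2$, is at least $2sp/(s+p)$. This is the harmonic mean of the risks of oracle least squares and of ordinary least squares, and the infimum over designs exceeds it by at most $1/2$.

Theorem~\ref{th:exact} concerns the event that all true variables are found. One might hope for a shorter and cleaner list when some coefficients are weak, or when an $\ell_1$-constraint is added. For the next result, $\hat S$ is the set selected by least squares over one of the sets
\begin{equation}\label{eq:sets}
\Theta=\{\beta\ge0\},\qquad \Theta=\{\beta\ge0:\|\beta\|_1\le\lambda\},\qquad \Theta=\{\beta:\|\beta\|_1\le\lambda\}.
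\end{equation}
The radius $\lambda>0$ may depend on $\beta^*$, but not on the noise. The coefficients of $\beta^*$ may now have any signs. The misspecification of the constraint is measured by
\[ \Delta=\min_{\beta\in\Theta}\|\X\beta-\X\beta^*\| . \]

\begin{theorem}\label{th:all}
Let $p\ge4s$. For every design, all values of the coefficients and each set in (\ref{eq:sets}),
\begin{equation}\label{eq:bias}
\E(\TP-\FP)\;\le\;\frac{\E\Delta^2/\sigma^2+16s+3}{\log(p/s)} .
\end{equation}
If $\beta^*\in\Theta$ almost surely, then for every $0<\eta<1$, with probability at least $1-\eta$,
\begin{equation}\label{eq:tail}
\TP-\FP\;\le\;\frac{16s+2\log(3/\eta)}{\log(p/s)} .
\end{equation}
\end{theorem}

Suppose that $p/s\to\infty$ and that the constraint is correct, and fix $a>0$. By (\ref{eq:tail}), the probability of finding at least $as$ true variables with a false discovery proportion of at most $1/2-a$ tends to zero, uniformly over designs and coefficients. This includes the Lasso with the oracle radius $\lambda=\|\beta^*\|_1$. For NNLS, Theorem~\ref{th:exact}(b) shows that $1/2$ cannot be replaced by a larger number.

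Inequality (\ref{eq:bias}) gives the price of passing the barrier. To achieve $\E(\TP-\FP)=(1-o(1))s$, the constraint must exclude the truth by
\[ \E\Delta^2\ge(1-o(1))\,\sigma^2s\log(p/s), \]
and the prediction risk is then at least as large. A conflict between selection and prediction is known for the Lasso on particular designs \citep{leng,mb}. The present bound holds on every design. For an orthonormal design and strong signals, soft thresholding selects correctly with $\Delta^2=(2+o(1))\sigma^2s\log p$, so the bound is within a factor of two of optimal if $\log s=o(\log p)$.

We return to NNLS. The optimal design in Theorem~\ref{th:exact} is very badly conditioned. The last result shows that ill-conditioning is necessary, and how much of it is needed.

\begin{theorem}\label{th:cond}
(a) For every $0<\eta<1$ there is a constant $C=C(\eta)$ with the following property. Let $p\ge Cs$, let the Positive Eigenvalue Condition hold with $\nu$, let $\phi>0$ and put $\kappa=\min(\phi,\nu/2)$. Then the supports $S$ that satisfy both the Compatibility Condition with $\phi$ and
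\[ \delta_S\;\le\;(4-\eta)\,\frac{s\log(p/s)}{\log(C/\kappa)}-C \]
form a fraction less than $\eta$ of all supports.

(b) The constant 4 cannot be increased. For fixed integers $s,d\ge1$ and $0<\eta<1$, there are designs of full column rank with $p\to\infty$ that satisfy both conditions at all supports, with $\nu=1/2$ and $\phi=p^{-4/d-o(1)}$, and have $\delta_S\le s(d+4)+2$ for a fraction at least $1-\eta$ of the supports.
\end{theorem}

Suppose that both conditions hold at all supports and that $p/s\to\infty$. If $\nu$ and $\phi$ are fixed, the expected number of selected variables in the strong-signal limit is at least of order $s\log(p/s)$, and so $\E\,\FP/\E|\hat S|\to1$. For fixed $\nu$, a design with $O(s)$ false positives must have $\phi$ polynomially small in $s/p$. The condition that makes NNLS estimate the coefficients accurately thus also forces it to select mostly false variables.

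\section{Numerical Results}\label{sec:num}

The bound in Theorem~\ref{th:exact} can be evaluated without simulation. The larger network in Figure~1 of \citet{meinshausen} has $p=78$ internal nodes and $n=22$ leaves, and the simulations there use $s\in\{2,5,10\}$. Since $n\ge2s+2$ in all three cases, the following values are, up to rounding, the exact optima over all $22\times78$ designs. The last two columns refer to the strong-signal limit.

\begin{center}
\begin{tabular}{cccc}
$s$ & $\sup P(\hat S=S)$ & $\inf\E\,\FP$ & $\inf \E\,\FP/\E|\hat S|$\\ \hline
2 & $1.3\cdot10^{-2}$ & 2.40 & 0.55\\
5 & $1.3\cdot10^{-4}$ & 4.88 & 0.49\\
10 & $6.4\cdot10^{-6}$ & 8.18 & 0.45
\end{tabular}
\end{center}

For $s=2$, for example, $V$ takes the values $0$, $1$ and $2$ on $78$, $150$ and $2775$ of the $3003$ supports. On any network with 78 internal nodes, NNLS therefore reports exactly the right pair of lossy nodes with probability at most $1/77$. This is compatible with the good performance in those simulations, where nodes are ranked by the size of their estimated coefficients.

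\section{Discussion}

A correct sign constraint can replace a penalty for estimation and prediction, but on no design can it do so for the selection of a random sparse support. For strong signals, the best designs give about one false positive per true variable, and well-conditioned designs give at least of order $\log(p/s)$. A further step, such as the thresholding of \citet{slawski}, is therefore needed on every design.

The results use the rotational invariance of the noise, and we do not know whether the barrier of one half holds for independent non-Gaussian errors. The numerical constants in Theorem~\ref{th:all} make it informative only for large $p/s$. The constant 4 in Theorem~\ref{th:cond} is shown to be attained only for fixed $s$ and $\phi=p^{-\alpha}$, in the limit of small $\alpha$.

\section{Appendix: Proofs}

Consider the relaxed problem
\begin{equation}\label{eq:relax}
\mbox{minimize }\ \|\varepsilon-\X b\|^2\quad\mbox{subject to}\quad b_N\ge0 ,
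\end{equation}
and let $\tilde S$ be the union of $S$ and the supports of its solutions. For a polyhedral cone $T\subseteq\R^n$, let $T^\circ=\{r:\langle r,v\rangle\le0\mbox{ for all }v\in T\}$ be its polar. Let $D(T)$ be the dimension of the face of $T$ that contains $\Pi_T\varepsilon$ in its relative interior. Let $H_k$ be a uniformly distributed $k$-dimensional subspace of $\R^n$, and put
\[ \pi_k(T)=P(T^\circ\cap H_k\ne\{0\}). \]
The results quoted from convex geometry are collected in Lemma~\ref{lem:known}.

\subsection{Proof of Theorem~\ref{th:exact}}

By Lemma~\ref{lem:relax}(ii), part (a) follows from
\begin{equation}\label{eq:dom}
P(|\tilde S|\le k)\le P(s+W\le k)\qquad\mbox{for all } k\ge s .
\end{equation}
Since $V\le p-s-1$, we may assume $k<p$.

\paragraph{Designs of full column rank.}
Here $T_S$ is not a subspace, and $|\tilde S|=D(T_S)$ by Lemma~\ref{lem:relax}(i). We claim that, averaging over $S$,
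\begin{equation}\label{eq:pi}
\E\,\pi_l(T_S)\le P(s+V\le l-1)\qquad\mbox{for } 1\le l\le p .
\end{equation}
Let $y_j$ be the projection of $\X_j$ onto $H_l$. Almost surely, any $l$ of these vectors are linearly independent. Fix such an $H_l$, and call $S$ \emph{exposed} if some non-zero $r\in H_l$ has $\langle r,y_j\rangle=0$ on $S$ and $\langle r,y_j\rangle\le0$ on $N$. This is the event $T_S^\circ\cap H_l\neq\{0\}$. If $l\le s$, no set is exposed.

Let $l>s$ and suppose that some set is exposed, with vector $r$. At most $l-1$ of the $y_j$ are orthogonal to $r$, and these are linearly independent. A small perturbation of $r$ therefore has a negative inner product with every $y_j$. Hence the rays through the $y_j$ meet an affine hyperplane in $p$ distinct points, whose convex hull is a polytope of dimension $l-1$. For any exposed $S$, the points orthogonal to the corresponding $r$ are the vertices of a face that is a simplex. So $S$ indexes the vertices of an $(s-1)$-dimensional face. By Lemma~\ref{lem:known}(ii), the fraction of exposed sets is at most $P(V\le l-1-s)$. Averaging over $H_l$ proves (\ref{eq:pi}).

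Lemma~\ref{lem:known}(i) now gives
\[ P(|\tilde S|\le k)=\tfrac12\E\big(\pi_k(T_S)+\pi_{k+1}(T_S)\big)\le\tfrac12P(s+V\le k-1)+\tfrac12P(s+V\le k), \]
which is (\ref{eq:dom}).

\paragraph{Arbitrary designs.}
Append the rows $tI_p$ to $\X$, and append an independent $\varepsilon'\sim\mathcal N(0,\sigma^2I_p)$ to $\varepsilon$. For $t>0$ the new design has full column rank. Let $\tilde S^t$ be the corresponding set. By Fatou's lemma, it suffices to show that almost surely $\tilde S^t\subseteq\tilde S$ for all small $t$.

Let $v=\Pi_{T_S}\varepsilon$ lie in the relative interior of the face $F$. Then $r=\varepsilon-v$ belongs to $T_S^\circ$ and is the projection of $\varepsilon$ onto $(\mathrm{span}\,F)^\perp$. If $j\notin\tilde S$, then $\X_j\notin F=T_S\cap\mathrm{span}\,F$. As there are finitely many faces, almost surely
\begin{equation}\label{eq:strict}
\langle r,\X_j\rangle<0\qquad\mbox{for all } j\notin\tilde S .
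\end{equation}
Let $b^t$ minimize the new objective over $\mathcal C=\{b:\ b_N\ge0,\ b_j=0\mbox{ for }j\notin\tilde S\}$. On $\mathcal C$ this objective equals $\|r\|^2+\|v-\X b\|^2+\|\varepsilon'-tb\|^2$. Put $e_t=\|v-\X b^t\|$ and $u_t=\|\varepsilon'-tb^t\|$.

The polyhedron $\mathcal C_0=\{b\in\mathcal C:\X b=v\}$ is non-empty, and comparison with a fixed element of it shows that $u_t$ stays bounded as $t\to0$. By the error bound of \citet{hoffman}, there is an $M<\infty$ such that every $b\in\mathcal C$ is within distance $M\|v-\X b\|$ of $\mathcal C_0$. Comparing $b^t$ with the nearest point of $\mathcal C_0$ gives
\[ e_t^2+u_t^2\le(u_t+tMe_t)^2 , \]
so $e_t=O(t)$. For $j\notin\tilde S$, the inner product of the new residual with the new $j$-th column is thus $\langle r,\X_j\rangle+O(t)$. By (\ref{eq:strict}) it is negative for small $t$. Then $b^t$ satisfies the Karush--Kuhn--Tucker conditions of the new relaxed problem in all $p$ variables, and is its unique solution. This proves (a).

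\paragraph{The moment design.}
Fix $S$ and let $k=s+V(S)$, so that $k+2\le n$. Let $f$ be a polynomial of degree $k$ with a root at each element of $S$, where the root at the first element of each odd inner run is double. Between consecutive elements of $N$ it has an even number of roots, counted with multiplicity. We can therefore choose its sign so that $f=0$ on $S$ and $f<0$ on $N$. Since $f(j)$ is a linear function of $\X_j$, the cone $T_S$ is not a subspace.

Almost surely, $H_{k+1}$ has a basis $r^{(0)},\ldots,r^{(k)}$ whose first $k+1$ coordinates form the identity matrix. For this basis,
\[ h^{-i}\langle r^{(i)},\X_j\rangle=j^i+O(h),\qquad 0\le i\le k,\quad 1\le j\le p . \]
The matrix $(j^i)_{j\in S,\,0\le i\le k}$ has rank $s$. Changing the coefficients of $f$ by $O(h)$ thus gives, for small $h$, a vector $r\in H_{k+1}$ with $\langle r,\X_j\rangle=0$ on $S$ and $\langle r,\X_j\rangle<0$ on $N$. Hence $\pi_{k+2}(T_S)\ge\pi_{k+1}(T_S)\to1$. By Lemma~\ref{lem:known}(i),
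\[ \liminf_{h\to0}P(D(T_S)\le k)\ge\tfrac12,\qquad \lim_{h\to0}P(D(T_S)\le k+1)=1 . \]
Any $\min(n,p)$ columns are linearly independent, so $|\tilde S|=D(T_S)$ whenever $D(T_S)<n$. Averaging over $S$ gives $\liminf_{h\to0} P(|\tilde S|\le s+m)\ge P(W\le m)$ for all $m$. Together with (\ref{eq:dom}) and Lemma~\ref{lem:relax}(iii), this proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:mean}}

By Lemma~\ref{lem:known}(ii) with $d=s$, at most $2\binom p{\lfloor s/2\rfloor}$ supports have $V=0$. The first claim is thus the case $m=0$ of Theorem~\ref{th:exact}. The bound $\E\,\FP\ge\E W$ follows from (\ref{eq:dom}) and Lemma~\ref{lem:relax}(iii).

The elements of $N$ cut $S$ into $p-s+1$ possibly empty intervals, whose lengths are exchangeable. So $\E V=(p-s-1)\,q_{s,p}$, where $q_{s,p}$ is the probability that the first length is odd. Conditioning on whether $1\in S$ gives
\[ q_{1,p}=\frac1p,\qquad q_{s,p}=\frac sp\,(1-q_{s-1,p-1}). \]
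It follows by induction that
\[ \frac{s}{p+s+1}\le q_{s,p}\le\frac{s}{p+s-1}. \]
The step for the upper bound is an identity, and the step for the lower bound uses $(p-2)(p+s+1)-p(p+s-3)=2(p-s-1)\ge0$. Consequently,
\[ 0\;\le\; s\,\frac{p-s}{p+s}-\E V\;\le\;\frac{2ps}{(p+s)(p+s+1)}\;\le\;\frac12 . \]
As $\E W=\E V+1/2$, both bounds on $\E W$ follow. The bound on the ratio follows because $\E|\hat S|=s+\E\,\FP$ in the limit and $x/(s+x)$ is increasing in $x$. \qed

\subsection{Proof of Theorem~\ref{th:all}}

Let $Q=\X\Theta$. In the three cases of (\ref{eq:sets}), it is the cone generated by the $\X_j$, the convex hull of $0$ and the $\lambda\X_j$, or the convex hull of the $\pm\lambda\X_j$. For a face $F$, let $A_F$ be the set of indices $j$ that have a generator in $F$. Counting generators gives
\begin{equation}\label{eq:count}
|A_F|\ge\dim F,\qquad\mbox{and}\qquad |A_F|\ge\dim F+1\ \mbox{ if }\ 0\notin F .
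\end{equation}
A point in the relative interior of $F$ has a representation that uses all generators in $F$, and has none that uses any other generator. Hence $\hat S=A_F$ if $\Pi_Q\Y$ lies in the relative interior of $F$. (In the third case, $F=Q$ is the only face that contains two opposite generators. For this face $\hat S=\{1,\ldots,p\}=A_F$ outside a null event.) Changing $\lambda$ only rescales $Q$, so the sets $A_F$ and the external angles $\gamma(F)$ of Lemma~\ref{lem:face} do not depend on $\beta^*$.

Let $P'$ be the law under which $\beta^*$ has its given distribution, but $\Y$ has conditional mean $\Pi_Q\X\beta^*$ instead of $\X\beta^*$. Put $q=s/p$ and
\[ Z=\tfrac12\log(1/q)\,(\TP-\FP),\qquad\mbox{so that}\qquad e^Z=q^{|\hat S|/2-|\hat S\cap S|} . \]
For any fixed set $A$, since $P(B\subseteq S)\le q^{|B|}$,
\[ \E\,q^{-|A\cap S|}=\sum_{B\subseteq A}(1/q-1)^{|B|}P(B\subseteq S)\le2^{|A|} . \]
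Apply Lemma~\ref{lem:face} conditionally on $\beta^*$, and then average. With $y=2\sqrt q\le1$, this gives
\[ \E' e^Z\;\le\;\sum_F\gamma(F)\,q^{|A_F|/2}\,\E\,q^{-|A_F\cap S|}\;\le\;\sum_F\gamma(F)\,y^{|A_F|} . \]

In the first two cases, the faces that contain $0$ correspond one-to-one to the faces of the cone generated by the columns, with the same dimensions and normal cones. By (\ref{eq:count}) and Lemma~\ref{lem:angles}, they contribute at most
\[ \sum_{k\ge0}\binom p{\lfloor k/2\rfloor}y^k=(1+y)(1+y^2)^p\le2e^{4s} . \]
In the third case, only $Q$ itself contains $0$, and it contributes at most $1$. Faces that do not contain $0$ occur only if $Q$ is a polytope, which then has at most $2p$ vertices. They contribute at most
\[ \sum_{k\ge0}\binom{2p}{\lfloor(k+1)/2\rfloor}y^{k+1}\le(1+y)(1+y^2)^{2p}\le2e^{8s} . \]
In all cases $\E'e^Z\le3e^{8s}$.

If $\beta^*\in\Theta$, then $P'=P$, and Markov's inequality gives (\ref{eq:tail}). In general, the Kullback--Leibler divergence is $\mathrm{KL}(P\|P')=\E\Delta^2/(2\sigma^2)$. Jensen's inequality gives $\E Z\le\mathrm{KL}(P\|P')+\log\E'e^Z$, and (\ref{eq:bias}) follows since $2\log3<3$. \qed

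\subsection{Proof of Theorem~\ref{th:cond}}

For part (a), we compress the design to about $\delta_S$ rows and compare volumes. Volume bounds for non-negative recovery from few measurements also appear in \citet{zarucha}. To obtain the constant 4, we move each mean vector along a normal direction before packing, a device from the approximation of convex bodies \citep{dudley}.

Let $\theta=\eta/20$ and $D_0\ge0$. Suppose that the family $\mathcal G$ of supports that satisfy the Compatibility Condition and $\delta_S\le D_0$ contains a fraction at least $\eta$ of all supports. We bound $D_0$ from below.

\paragraph{A margin.}
For $S\in\mathcal G$,
\begin{equation}\label{eq:margin}
\|\X b\|\ge\sqrt{\kappa/s}\;\|b_N\|_1\qquad\mbox{whenever } b_N\ge0 .
\end{equation}
If $\|b_N\|_1\le(4/\nu)\|b_S\|_1$, this follows from compatibility. Otherwise,
\[ \|\X b\|\ge\sqrt\nu\,\|b_N\|_1-\|b_S\|_1\ge(\sqrt\nu-\nu/4)\|b_N\|_1\ge\sqrt{\nu/2}\,\|b_N\|_1 . \]
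This case distinction is the one used by \citet{meinshausen}.

\paragraph{Compression.}
Let $m=\lceil(\sqrt{D_0}+3)^2/(1-\theta)^2\rceil$, let $G$ be an $m\times n$ standard Gaussian matrix independent of $S$, and put $\mathbf Z=G\X/\sqrt m$. Since $\sqrt{m-1}-\sqrt{D_0}-2\ge\theta\sqrt m$, Lemma~\ref{lem:known}(iii) and (\ref{eq:margin}) show that for each $S\in\mathcal G$, with probability at least $1-e^{-2}>3/4$,
\begin{equation}\label{eq:margin2}
\|\mathbf Zb\|\ge\tau\|b_N\|_1\quad\mbox{whenever } b_N\ge0,\qquad\mbox{where }\ \tau=\theta\sqrt{\kappa/s} .
\end{equation}
Let $1_S$ be the indicator vector of $S$, and let $\mu_S=\mathbf Z(1_S-\E1_S)$. The covariance matrix of $1_S$ is at most $(s/p)I_p$ and the columns of $\X$ have unit length. So $\E\|\mu_S\|^2\le s$, where the expectation is over $S$ and $G$, and $P(\|\mu_S\|^2>4s/\eta)\le\eta/4$. We can therefore fix $G$ such that the family $\mathcal H$ of supports that satisfy (\ref{eq:margin2}) and $\|\mu_S\|\le2\sqrt{s/\eta}$ has
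\[ |\mathcal H|\ge\frac\eta2\binom ps\ge\frac\eta2\Big(\frac ps\Big)^s . \]

\paragraph{Packing.}
For $S\in\mathcal H$, (\ref{eq:margin2}) says that the convex hull of the $\mathbf Z_j$, $j\in N$, has distance at least $\tau$ from the span of the $\mathbf Z_j$, $j\in S$. So there is a unit vector $w_S\in\R^m$ with $\langle w_S,\mathbf Z_j\rangle=0$ on $S$ and $\langle w_S,\mathbf Z_j\rangle\ge\tau$ on $N$. Put $z_S=\mu_S-\sqrt s\,w_S$, so that $\|z_S\|\le3\sqrt{s/\eta}$. For $S,S'\in\mathcal H$, the inequality $\|u+v\|^2\ge4\langle u,v\rangle$ gives
\[ \|z_S-z_{S'}\|^2\;\ge\;4\sqrt s\,\langle\mathbf Z(1_S-1_{S'}),\,w_{S'}-w_S\rangle\;\ge\;8\theta\sqrt\kappa\,|S'\setminus S| . \]
The ball of radius $3\sqrt{s/\eta}$ in $\R^m$ can be covered by at most
\[ \Big(1+\frac{6}{\theta\sqrt\eta\,\kappa^{1/4}}\Big)^m\le(C_1/\kappa)^{m/4},\qquad C_1=\frac{7^4}{\theta^4\eta^2}, \]
balls of radius $\theta\kappa^{1/4}\sqrt s$. If $z_S$ and $z_{S'}$ lie in the same small ball, then $|S'\setminus S|\le\theta s$. The number of supports in one small ball is thus at most
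\[ 2^s\sum_{i\le\theta s}\binom pi\le2^s\Big(\frac{ep}{\theta s}\Big)^{\theta s}\le(2e)^s(p/s)^{\theta s} . \]
If $(p/s)^\theta\ge4e/\eta$, comparison with the lower bound on $|\mathcal H|$ yields
\[ m\ge4(1-2\theta)\frac{s\log(p/s)}{\log(C_1/\kappa)} . \]
On the other hand, $m\le1+\{(1+\theta)D_0+9(1+1/\theta)\}/(1-\theta)^2$. Since $(1-2\theta)(1-\theta)^2/(1+\theta)\ge1-5\theta$, we obtain
\[ D_0\ge(4-\eta)\frac{s\log(p/s)}{\log(C_1/\kappa)}-C_2 , \]
where $C_2$ depends only on $\eta$. Part (a) follows with any $C>\max\{C_1,C_2,(4e/\eta)^{1/\theta}\}$.

\paragraph{The designs in part (b).}
Fix an integer $B>s^2/\eta$, and let $p=BM$ with $M\to\infty$. Choose unit vectors $y_1,\ldots,y_M\in\R^{d+1}$ with mutual distances at least $h=c_dM^{-1/d}$, where $0<c_d\le1$ depends only on $d$. Put $\rho=1/\log p$ and $\omega=h^2\rho^2$. Index the variables by pairs $(a,i)$, with block $a\in\{1,\ldots,B\}$ and $i\in\{1,\ldots,M\}$. With $u_a=a/(2B)$, and writing $e$ for standard basis vectors, let
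\[ \X_{(a,i)}=\Big((1,u_a,\ldots,u_a^{2s}),\ \ \rho\,e_a\otimes y_i,\ \ \omega\,e_{(a,i)}\Big)\ \in\ \R^{2s+1}\times(\R^{d+1})^B\times\R^p . \]
For large $p$ the squared column lengths are at most $2$. After normalization, the first row shows that the Positive Eigenvalue Condition holds with $\nu=1/2$, and the last $p$ rows give $\|\X b\|^2\ge\omega^2\|b\|^2/2$. The vectors in the Compatibility Condition satisfy $\|b\|_1\le9\sqrt s\,\|b\|$. That condition therefore holds at every support with $\phi=\omega^2/162=p^{-4/d-o(1)}$.

With probability at least $1-\eta$, the elements of $S$ lie in different blocks. Fix such a support, $S=\{(a,i_a):a\in\mathcal A\}$. To bound $\delta_S$, we use the unnormalized columns and construct a point of $T_S^\circ$ near a standard Gaussian vector $g$. Write $g_a\in\R^{d+1}$ for the blocks in its second group of coordinates, and $g_{(a,i)}$ for the entries in its third group. Let $U$ be the maximum of all $\|g_a\|$ and all $|g_{(a,i)}|$. Then $\E U^2=O(\log p)$. Define $r$ by making three changes to $g$:
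\begin{enumerate}
\item replace the first group by the coefficients of the polynomial $u\mapsto-2\rho^2U-2\rho U\prod_{a\in\mathcal A}(2Bu-a)^2$;
\item for $a\in\mathcal A$, replace $g_a$ by $2\rho Uy_{i_a}$;
\item for $a\in\mathcal A$, replace $g_{(a,i_a)}$ by $0$.
\end{enumerate}
For $a\in\mathcal A$,
\[ \langle r,\X_{(a,i)}\rangle=-\rho^2U\|y_i-y_{i_a}\|^2+\omega\,r_{(a,i)} . \]
This is zero for $i=i_a$, and at most $-\rho^2h^2U+\omega U=0$ otherwise. For $a\notin\mathcal A$, the inner product is at most $-2\rho U+\rho U+\omega U\le0$. Hence $r\in T_S^\circ$.

The changed coordinates form a fixed set of size $(2s+1)+s(d+1)+s=s(d+4)+1$. Their new values have norm $O(\rho U)$, which tends to zero in mean square. By Lemma~\ref{lem:known}(i),
\[ \delta_S\le\E\|g-r\|^2=s(d+4)+1+o(1). \]

Finally, suppose that (a) held with some $c>4$ in place of $4$, and take $\eta<\min(1/2,c-4)$. For these designs the threshold in (a) would tend to $(c-\eta)sd/4-C$. This exceeds $s(d+4)+2$ for large $d$, a contradiction. \qed

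\subsection{Lemmata}

\begin{lemma}[Known results]\label{lem:known}
Let $T\subseteq\R^n$ be a polyhedral cone, $g\sim\mathcal N(0,I_n)$ and $\delta=\E\|\Pi_Tg\|^2$.
\begin{enumerate}
\item[(i)] We have $\delta=\E D(T)=\E\,\mathrm{dist}(g,T^\circ)^2$. If $T$ is not a subspace, then $\pi_k(T)=2P(D(T)\in\{k-1,k-3,\ldots\})$ for $1\le k\le n$. In particular,
\[ P(D(T)\le k)=\tfrac12\big(\pi_k(T)+\pi_{k+1}(T)\big),\qquad 1\le k<n . \]
\item[(ii)] Let $1\le s\le d<p$. The number of $(s-1)$-dimensional faces of a $d$-dimensional polytope with at most $p$ vertices is at most the number of $s$-subsets $S$ of $\{1,\ldots,p\}$ with $V(S)\le d-s$. For $s=d$, this number is
\[ \binom{p-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le2\binom p{\lfloor d/2\rfloor}. \]
\item[(iii)] Let $G$ be an $m\times n$ standard Gaussian matrix and $t>0$. With probability at least $1-e^{-t^2/2}$, all $v\in T$ satisfy $\|Gv\|\ge(\sqrt{m-1}-\sqrt\delta-t)\|v\|$.
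\end{enumerate}
\end{lemma}

The identities for $\delta$ are in \citet{almt}. The formula for $\pi_k$ is the conic Crofton formula \citep[p.~261]{schneider}, applied to $T^\circ$, together with $D(T^\circ)=n-D(T)$ almost surely. Part (ii) is the upper bound theorem \citep{mcmullen}, combined with the description of the faces of cyclic polytopes by \citet{shephard}. Part (iii) follows from the inequality of \citet{gordon} and Gaussian concentration.

\begin{lemma}\label{lem:relax}
Fix $\beta^*\ge0$ with support $S$, and let $\hat S$ be the set selected by NNLS.
\begin{enumerate}
\item[(i)] If $F$ is the face of $T_S$ with $\Pi_{T_S}\varepsilon$ in its relative interior, then $\tilde S=\{j:\X_j\in F\}$. Hence $|\tilde S|\ge D(T_S)$, with equality if $\X$ has full column rank.
\item[(ii)] If $S\subseteq\hat S$, then $\hat S=\tilde S$ and $\X\hat\beta-\X\beta^*=\Pi_{T_S}\varepsilon$.
\item[(iii)] In the strong-signal limit, $P(S\subseteq\hat S)\to1$ and $\E\|\X\hat\beta-\X\beta^*\|^2/\sigma^2\to\delta_S$.
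\end{enumerate}
\end{lemma}

\begin{proof}
This is a standard reduction; compare \citet[Lemma 2]{slawski}. The cone $T_S$ is generated by $\pm\X_j$, $j\in S$, and $\X_j$, $j\in N$. Every face contains the former. The generators that occur in some representation of a point in the relative interior of $F$ are exactly those in $F$. This gives (i).

If $S\subseteq\hat S$, averaging solutions gives a solution $\hat\beta$ that is positive on $S$. Then $\hat\beta-\beta^*$ is a local, and hence global, minimizer of (\ref{eq:relax}). The two problems thus have the same minimal value, which gives $\hat S\subseteq\tilde S$ and the formula for the fit. Conversely, if $b$ solves (\ref{eq:relax}), then $(1-t)\hat\beta+t(\beta^*+b)$ solves (\ref{eq:nnls}) for small $t>0$. So $\tilde S\subseteq\hat S$, and (ii) follows.

For (iii), rescale so that $\sigma=1$, and fix $\varepsilon$ and a solution $b$ of (\ref{eq:relax}). For a sufficiently strong signal, $\beta^*+b$ is positive on $S$ and therefore solves (\ref{eq:nnls}). Both claims follow by dominated convergence, since $\|\X\hat\beta-\X\beta^*\|\le\|\varepsilon\|$.
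\end{proof}

For a face $F$ of a polyhedron $Q\subseteq\R^n$, let $L_F$ be the linear subspace parallel to its affine hull. The normal cone $\nor(F)\subseteq L_F^\perp$ consists of all $r$ with $\langle r,x-z\rangle\le0$ for $x\in Q$ and $z\in F$. The \emph{external angle} $\gamma(F)$ is the standard Gaussian measure of $\nor(F)$ in $L_F^\perp$. In particular, $\gamma(Q)=1$.

\begin{lemma}\label{lem:face}
If $\mu\in Q$ and $\Y\sim\mathcal N(\mu,\sigma^2I_n)$, then $\Pi_Q\Y$ lies in the relative interior of $F$ with probability at most $\gamma(F)$.
\end{lemma}

\begin{proof}
Fix $z\in F$, and let $R$ and $u$ be the projections of $\Y-z$ and $\mu-z$ onto $L_F^\perp$. On the event in question, $R=\Y-\Pi_Q\Y\in\nor(F)$. The density of $R$ relative to the centred Gaussian law with the same covariance is
\[ r\mapsto\exp\big\{(2\langle r,u\rangle-\|u\|^2)/(2\sigma^2)\big\} . \]
For $r\in\nor(F)$ we have $\langle r,u\rangle=\langle r,\mu-z\rangle\le0$, so this density is at most one on $\nor(F)$.
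\end{proof}

\begin{lemma}\label{lem:angles}
The sum of $\gamma(F)$ over the $k$-dimensional faces of $Q$ is at most $\binom p{\lfloor k/2\rfloor}$ if $Q$ is a cone with $p$ generators. It is at most $\binom M{\lfloor(k+1)/2\rfloor}$ if $Q$ is a polytope with at most $M$ vertices.
\end{lemma}

\begin{proof}
The case $k\ge\dim Q$ is trivial, so let $k<\dim Q$. Let $Q'$ be the projection of $Q$ onto $H_{k+1}$. Almost surely, $Q'$ has dimension $k+1$ and every $k$-dimensional face $F$ has a $k$-dimensional image. Moreover, $H_{k+1}\cap L_F^\perp$ is a line, uniformly distributed in $L_F^\perp$. The expected number of unit vectors on this line that lie in the relative interior of $\nor(F)$ is therefore $2\gamma(F)$.

For such a vector $r$, the function $\langle r,\cdot\rangle$ is maximal over $Q$ exactly on $F$. So $r$ determines $F$ and is the outer unit normal of a facet of $Q'$. Twice the angle sum is thus at most the expected number of facets of $Q'$.

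For a polytope, the claim now follows from Lemma~\ref{lem:known}(ii). If $Q$ is a cone, the quotient of $Q'$ by its lineality space has the same number of facets as $Q'$. It is a point, a half-line, or a cone over a polytope with at most $p$ vertices and dimension between $1$ and $k$. In each case there are at most $2\binom p{\lfloor k/2\rfloor}$ facets.
\end{proof}

\end{document}
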